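# Reading Minority Reports: Recovering Ground Truth Error Rates from Disagreement with the Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotation platforms score workers by their minority reports, the responses that disagree with the majority vote. Label quality, however, depends on errors against the unobserved ground truth. We ask whether minority report rates determine error rates. For independent workers who are no worse than chance and serve on a fixed or uniformly drawn odd panel, we prove that one rate per worker identifies as much as the complete pattern of agreements. The error rates can be recovered with a stability constant that does not depend on the number of workers. For arbitrary assignment schedules with known difficulty and fatigue factors, we find an exact threshold: a cap on error rates guarantees recovery if and only if it is at most $\sqrt6-2\approx44.9\%$.

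## 1. Introduction

Labels for machine learning are commonly produced by sending each task to a panel of workers and taking a majority vote. Since the correct answer is unavailable, the same vote is used to evaluate the workers. Liao et al. (2025) turn this practice into a cost-saving policy, which predicts the risk that a planned response will be a *minority report* and prunes the risky assignments. As they point out, their theory measures minority reports against the ground truth, while their risk model measures them against the majority vote.

The two measurements can differ substantially. A worker helps form the majority that judges them, which hides some of their errors. An accurate worker can also be outvoted by weak colleagues, which creates apparent errors. Each worker's minority report rate therefore depends on the error rates of everyone else. These effects are strong enough to reverse a pruning decision (Example 1).

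In this work, we ask whether this distortion can be undone: *do the minority report rates determine the ground truth error rates?* A platform with a complete response log can estimate average error rates from pairwise agreements. A worker scorecard contains no pairwise information, however, and neither does the vector of risks that a pruning model outputs for a task. Both give $J$ polynomial equations in $J$ unknowns, with degrees that grow with the panel size. We determine when these equations have a unique solution.

We make three contributions:

1. For fixed or uniformly drawn odd panels, we prove that minority report rates determine error rates whenever no worker is worse than chance and at least three are better. This can fail if one worker is worse than chance by an arbitrarily small amount.

2. We bound the sensitivity of the recovered error rates independently of the panel and pool sizes, and give a globally convergent iteration that computes them. As a consequence, minority report risks determine the ground truth error of every pruning policy.

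3. We prove that recovery is guaranteed under every schedule exactly when error rates are capped at $\sqrt6-2$ or lower. Without difficulty or fatigue factors, the threshold lies between $0.4494$ and $0.4542$.

**Notation.** We write $U+i$ and $U-i$ for adding and removing an element of a set, $\mathbf 1$ for the all-ones vector, and $\mathbb I(\cdot)$ for an indicator. We set $\operatorname{sgn}0=0$.

## 2. Related literature

We use the model of Dawid and Skene (1979) with one error rate per worker. Agreement with the majority is an old proxy for this rate. Grofman et al. (1983) discuss it as an approximate basis for weighting voters, and Baharad et al. (2012) and Li and Yu (2014) refine such estimates by repeatedly reweighting the recorded votes. In diagnostic testing, references built from imperfect tests are known to bias accuracy estimates (Schiller et al. 2016). We show that the bias of the majority reference can be removed exactly, without returning to the votes.

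The identification results that we know use low-order moments of the responses (Parisi et al. 2014, Zhang et al. 2016). Bonald and Combes (2017) prove that pairwise correlations determine the error rates if at least three workers differ from chance and the average worker is better than chance. Ma et al. (2020) treat irregular assignments and show that, up to a sign, pairwise correlations suffice exactly when the graph of co-workers has no bipartite component.

Closest to our question, Bonald and Combes (2016) recover error rates from one number per worker, the average agreement with the other workers. Meir et al. (2023) extend this statistic to general label spaces. Average agreement is quadratic in the error rates, so its inversion reduces to a scalar equation. Minority report rates are linear in pairwise agreements for panels of three, but for larger panels they involve higher-order correlations. To our knowledge, their inversion has not been studied for larger panels or for irregular schedules.

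Our proofs borrow three ideas. We deduce global injectivity from the Jacobian, in the tradition of Gale and Nikaidô (1965). We use the concavity of submodular multilinear functions along nonnegative directions (Calinescu et al. 2011). Finally, the matrix in Lemma 1 is a nonsymmetric analogue of the signless Laplacian in Ma et al. (2020).

## 3. What do minority reports reveal about the ground truth?

This section defines the map from error rates to minority report rates, inverts it when panels are fixed or drawn uniformly, and applies the inverse to pruning. Proofs appear in the Electronic Companion.

### 3.1. Preliminaries on panels and minority reports

Consider a binary task and a pool of $J\ge3$ workers. Worker $j$ errs with probability $\phi_j$, independently of the others. We call $\phi=(\phi_1,\dots,\phi_J)$ a *profile* and $\mu_j:=1-2\phi_j$ the *skill* of worker $j$.

**Assumption 1.** *No worker is worse than chance, i.e., $\phi\in[0,1/2]^J$.*

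The task is sent to a *panel* $A$ of workers, chosen independently of their responses. The reference label is the panel's majority vote, with ties broken by a fair coin. The *minority report rate* of worker $j$ is
$$m_j(\phi):=\Pr(\text{worker } j\text{ disagrees with the reference label}\mid j\in A).$$

A *uniform schedule* draws an odd size $n\in[3,J]$ from a known distribution and then draws $A$ uniformly among the sets of that size. The case $n=J$ is a *fixed panel*. A fixed panel can describe a single task, conditional on its content and its true label. Then $m(\phi)$ is the vector of risks for that task, and $\phi$ may vary arbitrarily between tasks.

**Example 1.** A fixed panel with $\phi=(0.02,0.30,0.30)$ has $m(\phi)=(0.098,0.21,0.21)$. If we treat these risks as error rates, pruning the last two workers appears to raise the label error from $7.7\%$ to $9.8\%$. In fact, it lowers the label error from $9.8\%$ to $2\%$.

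### 3.2. Theoretical analysis of recovery under uniform schedules

Let $D$ be the Jacobian of $m$, with $D_{ij}=\partial m_i/\partial\phi_j$. Its off-diagonal entries can have either sign, and it need not be diagonally dominant. Both difficulties disappear after we add the right multiple of the total rate to each worker's rate. Define
$$B:=(J-2)I+\mathbf 1\mathbf 1^\top,\qquad K:=BD.$$

**Lemma 1.** *Under a uniform schedule and Assumption 1, we have $\sum_iD_{ij}=D_{jj}\in[\min_l\mu_l,1]$ for every $j$. Moreover,*
$$K_{ij}=(J-2)D_{ij}+D_{jj}\ge\mu_i\quad(i\ne j),\qquad K_{jj}=(J-1)D_{jj}=\sum_{i\ne j}K_{ij}.$$

The inequality comes from diminishing returns in the accuracy of a majority vote. Since the properties in Lemma 1 are preserved by averaging along a segment, they yield a global result. We call the partition of a panel according to its responses the *split*. It records exactly who agrees with whom.

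**Theorem 1.** *Fix a uniform schedule, and let $\phi$ and $\phi'$ satisfy Assumption 1.*

1. *We have $m(\phi)=m(\phi')$ if and only if $\phi$ and $\phi'$ give the same distribution of splits on every panel. If at least three entries of $\phi$ are below $1/2$, this happens only when $\phi'=\phi$.*
2. *If every skill in both profiles is at least $\gamma>0$, then*
$$\|\phi-\phi'\|_1\le\frac{7}{\gamma^2}\,\|m(\phi)-m(\phi')\|_1 .$$

The order $\gamma^{-2}$ cannot be improved. Following the hard instances of Bonald and Combes (2017), take a fixed panel with skills $(1,\gamma,\gamma)$ or $(1/2,2\gamma,2\gamma)$, where $\gamma\le1/2$. The ratio of the two norms is then at least $1/(9\gamma^2)$.

Theorem 1 also controls sampling error. Suppose that all skills are at least $\gamma$ and that $\hat m_j$ is the rate observed on $N$ independent tasks of worker $j$. Let $\hat\phi$ minimize $\|m(\hat\phi)-\hat m\|_1$ over profiles with skills at least $\gamma$. Since $\mathbb E|\hat m_j-m_j|\le1/(2\sqrt N)$, the triangle inequality gives $\mathbb E\|\hat\phi-\phi\|_1/J\le7/(\gamma^2\sqrt N)$, however large the pool is.

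The next example shows that Assumption 1 cannot be relaxed.

**Example 2.** On a fixed odd panel, $m_1-m_2=(\phi_1-\phi_2)(2a-1)$, where $a$ is the accuracy of the majority of the remaining workers. This is because those workers decide the label whenever workers 1 and 2 disagree. Take five workers with $\mu_3=\mu_4=\delta$ and $\mu_5=-2\delta/(1-\delta^2)$ for a small $\delta>0$. Then $2a-1=(\mu_3+\mu_4+\mu_5-\mu_3\mu_4\mu_5)/2=0$, so exchanging $\phi_1$ and $\phi_2$ changes no minority report rate. A single worker who is barely worse than chance makes a perfect worker indistinguishable from one who guesses.

Recovery remains possible when the rates are pooled over tasks of varying ambiguity.

**Corollary 1.** *Fix a uniform schedule. Suppose each task has a latent type $\omega$ with a known distribution, independent of the panel. Suppose worker $j$ errs on this type with probability $\phi_j(\omega,v_j)\in[0,1/2)$, a known function that is strictly increasing in a worker effect $v_j$. Then the minority report rates averaged over $\omega$ determine $(v_1,\dots,v_J)$.*

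### 3.3. Computing error rates and evaluating pruning

The map $m$ can be evaluated by the usual recursions for sums of Bernoulli variables. To invert it, we repeatedly correct a guess $\psi$ using the residual in its minority report rates:
$$\psi\leftarrow\operatorname{clip}_{[0,1/2]}\Big(\psi+\frac{1}{2(J-1)}B\big(m(\phi)-m(\psi)\big)\Big).\tag{1}$$

**Proposition 1.** *Under a uniform schedule with $\phi\in[0,1/2)^J$, iteration (1) converges geometrically to $\phi$ from every starting point in $[0,1/2]^J$.*

We now return to pruning. A *policy* chooses which members of a fixed panel to query, possibly at random or based on earlier responses, and outputs a label. Let $P_{\rm err}(\phi)$ be its probability of missing a given true label.

**Corollary 2.** *For a fixed odd panel, any policy, and any two profiles with skills at least $\gamma>0$,*
$$|P_{\rm err}(\phi)-P_{\rm err}(\phi')|\le 7\gamma^{-2}\,\|m(\phi)-m(\phi')\|_1 .$$

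Thus, accurate task-level risks measured against the reference label are enough to choose the cheapest policy that meets a ground truth error target.

## 4. Recovery under arbitrary schedules

Real assignments are rarely uniform. Workers keep different hours, their accuracy changes within a shift, and pruning itself alters who works with whom. In this section, we determine how much of Theorem 1 survives.

### 4.1. A model of general schedules

A *schedule* is a known finite list of task types $\omega$. Each type has a frequency $w_\omega>0$, a panel $A_\omega$ of at least three workers, and a factor $d_{j\omega}\in(0,1]$ for each $j\in A_\omega$. Panels may be odd or even, and every worker belongs to at least one.

On a task of type $\omega$, worker $j$ has *effective skill* $d_{j\omega}\mu_j$ and errs with probability $(1-d_{j\omega}\mu_j)/2$. The factors can represent task difficulty, as in Khetan and Oh (2016), as well as fatigue. A schedule is *plain* if all factors equal one. The rate $m_j$ is pooled over all tasks assigned to worker $j$.

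For $\kappa\in(0,1/2)$, a profile is *$\kappa$-capped* if every assigned response is wrong with probability at most $\kappa$. We say that $\kappa$ *guarantees recovery* for a schedule if distinct $\kappa$-capped profiles have distinct vectors of minority report rates.

### 4.2. Recovery survives every schedule up to an error rate of $\sqrt6-2$

The correction $B$ depends on the symmetry of a uniform schedule, so we need a property that can be summed over unrelated panels. For a fixed panel $A$ with Jacobian $D$, define
$$Q_A(\mu,t):=\sum_{i,j\in A}t_it_j\,\mu_jD_{ij},\qquad t\in\mathbb R^A .$$
This form is nonnegative when agreement with the majority is a monotone operator of the logarithms of the skills.

**Lemma 2.** *Let $g:=5-2\sqrt6$, $|A|\ge3$, and $\mu\in[g,1]^A$. Then $Q_A(\mu,t)\ge0$ for all $t$. The inequality is strict if $t\ne0$ and $\mu_j>g$ whenever $t_j\ne0$.*

The skill $g$ corresponds to the error rate $\sqrt6-2$. Our second main result shows that this constant is the exact limit of recovery.

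**Theorem 2.**

1. *A cap $\kappa$ guarantees recovery for every schedule if and only if $\kappa\le\sqrt6-2=0.44948\ldots$*
2. *If $\kappa>(3\sqrt{13}-9)/4=0.45416\ldots$, then recovery already fails for a plain schedule with twelve workers.*

To see how recovery can fail, arrange teams of workers in a cycle and let each panel contain two members of one team and one member of the next. When the pair improves, it agrees with itself more often, and it can outvote the third member more often as well. Each team can therefore gain agreement in one role and lose it in the other. Above the threshold, we can choose the frequencies so that all gains and losses cancel.

These schedules use only panels of three informative workers, so the complete response log would identify every skill. The information is lost by pooling minority reports across panels.

## 5. Conclusion and discussion

Minority report rates are biased estimates of error rates, but under broad conditions the bias is invertible. With fixed or uniformly drawn odd panels, recovery holds for error rates up to one half. With arbitrary schedules, it holds up to exactly $\sqrt6-2$. These results connect the risks that Liao et al. (2025) estimate to the error rates that their theory requires. Example 1 shows that the inversion should be carried out before a pruning policy is chosen.

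Our analysis assumes binary responses that are independent given the task, and a known schedule that does not react to those responses. It does not cover abstentions or repeats that are added after a disagreement, and we have not tested the inversion on platform data. Two mathematical questions also remain. First, Theorem 2 locates the threshold for plain schedules only to within $0.005$. Second, we do not know whether tables pooled against the majority vote identify class-dependent error rates when the class prevalence is unknown.

---

# Electronic Companion

## EC.1. Proofs

Section EC.1.1 establishes two supporting lemmas on majority votes. Section EC.1.2 treats uniform schedules, and Section EC.1.3 treats arbitrary schedules.

### EC.1.1. Supporting Results on Majority Votes

Let $X_j=1$ if worker $j$ is correct and $X_j=-1$ otherwise, so that $\mathbb EX_j=\mu_j$. For a set $U$ and a panel $A\ni i$, define
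$$S_U:=\sum_{j\in U}X_j,\qquad F_U:=\mathbb E[\operatorname{sgn}S_U],\qquad c_i^A:=\mathbb E[X_i\operatorname{sgn}S_A].$$
Both expectations are multilinear in $\mu$, and we write $\partial_j$ for $\partial/\partial\mu_j$. Worker $i$ produces a minority report on $A$ with probability $(1-c_i^A)/2$. Since $\phi_j=(1-\mu_j)/2$, the Jacobian for a fixed panel is $D_{ij}=\partial_jc_i^A$.

Conditioning on $X_l$ for $l\in U$ gives
$$\partial_lF_U=\begin{cases}\Pr(S_{U-l}=0),&|U|\text{ odd},\\[2pt] \tfrac12\Pr(|S_{U-l}|=1),&|U|\text{ even}.\end{cases}\tag{EC.1}$$
If $|V|$ is even and $i\in V$, then checking the cases $S_V=0$ and $|S_V|\ge2$ gives
$$\operatorname{sgn}S_V-\operatorname{sgn}S_{V-i}=X_i\,\mathbb I(S_V=0),\qquad \operatorname{sgn}S_V=\frac1{|V|}\sum_{l\in V}\operatorname{sgn}S_{V-l}.\tag{EC.2}$$

**Lemma EC.1.** *For $U\ne\emptyset$, $\mu\in[0,1]^U$, and $x\in[0,1]$,*
$$F_U+\sum_{l\in U}(x-\mu_l)\,\partial_lF_U\ge x .$$
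*In particular, $F_U\ge\sum_l\mu_l\partial_lF_U$ and $F_U\ge\min_l\mu_l$.*

*Proof.* We can generate $X_j$ by setting it to $1$ with probability $\mu_j$ and tossing a fair coin otherwise. Conditional on which workers toss coins, any sum $S_V$ is a simple symmetric random walk plus a nonnegative integer. By the symmetry and unimodality of binomial coefficients, $\Pr(S_V=s)\ge\Pr(S_V=-s)$ for $s>0$.

For $i\ne j$, we have $\partial_i\partial_jF_U=\frac14\mathbb E f(S_{U-i-j})$, where $f(s)=\operatorname{sgn}(s+2)-2\operatorname{sgn}s+\operatorname{sgn}(s-2)$. The function $f$ is odd and is nonpositive for $s>0$. Hence $\partial_i\partial_jF_U\le0$.

Since also $\partial_j^2F_U=0$, the function $F_U$ is concave on the segments from $\mu$ to $\mathbf 0$ and from $\mu$ to $\mathbf 1$. Its tangent plane at $\mu$ is therefore at least $F_U(\mathbf 0)=0$ at $\mathbf 0$ and at least $F_U(\mathbf 1)=1$ at $\mathbf 1$. This proves the inequality for $x\in\{0,1\}$, and both sides are affine in $x$. The two consequences follow by taking $x=0$ and $x=\min_l\mu_l$, using $\partial_lF_U\ge0$. ∎

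**Lemma EC.2.** *If $|A|\ge3$ is odd and $i\ne j$ belong to $A$, then*
$$\partial_jc_j^A=F_{A-j},\qquad \partial_jc_i^A=\mathbb E[X_i\mathbb I(S_{A-j}=0)]=F_{A-j}-F_{A-i-j},\qquad\sum_{l\in A-j}\partial_jc_l^A=0 .$$

*Proof.* We have $\operatorname{sgn}S_A=\operatorname{sgn}S_{A-j}+X_j\mathbb I(S_{A-j}=0)$. Multiplying by $X_j$ or $X_i$, taking expectations, and differentiating gives the first two equalities. The third follows from (EC.2). The final sum equals $\mathbb E[S_{A-j}\mathbb I(S_{A-j}=0)]=0$. ∎

### EC.1.2. Proofs for Uniform Schedules

*Proof of Lemma 1.* The distribution of $|A|$ given $i\in A$ is the same for every $i$. Thus $m$ is a convex combination of the maps for fixed panel sizes, and we may fix the size $n$. Then $D_{ij}=\frac Jn\mathbb E[\mathbb I(i,j\in A)\,\partial_jc_i^A]$.

By Lemma EC.2, $\sum_{i\ne j}D_{ij}=0$ and $D_{jj}=\mathbb E[F_{A-j}\mid j\in A]$. The latter lies in $[\min_l\mu_l,1]$ by Lemma EC.1. All the stated equalities for $K$ follow, and it remains to prove $K_{ij}\ge\mu_i$.

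Fix $i\ne j$. Let $U$ be a uniform set of $n-2$ workers other than $i$ and $j$, and let $\theta=(n-1)/(J-1)$. Lemma EC.2 gives $D_{ij}=\theta\,\mathbb E[F_{U+i}-F_U]$.

Given $j\in A$, the set $A-j$ contains $i$ with probability $\theta$, in which case it is distributed as $U+i$. Otherwise, deleting a uniform element of $A-j$ leaves a set distributed as $U$, and by (EC.2) this deletion preserves the expectation of $F$. Therefore
$$D_{jj}=\theta\,\mathbb EF_{U+i}+(1-\theta)\mathbb EF_U=\mathbb EF_U+D_{ij}.$$
It follows that $K_{ij}=\mathbb EF_U+(J-1)D_{ij}$, and so
$$\begin{aligned}
K_{ij}&=\mathbb E\big[(n-1)F_{U+i}-(n-2)F_U\big]\\
&=\mathbb E\Big[F_U+\sum_{l\in U}(F_{U-l+i}-F_U)\Big]\\
&=\mathbb E\Big[F_U+\sum_{l\in U}(\mu_i-\mu_l)\partial_lF_U\Big]\ \ge\ \mu_i .
\end{aligned}$$
The second line applies (EC.2) to $U+i$. The third uses multilinearity and then Lemma EC.1 with $x=\mu_i$. ∎

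*Proof of Theorem 1.* Let $u=\phi'-\phi$ and $z=m(\phi')-m(\phi)$. Let $\tilde D$ and $\tilde K$ be the averages of $D$ and $K$ over the segment from $\phi$ to $\phi'$, so that $z=\tilde Du$. Take any $s\in\{-1,0,1\}^J$ with $s_ju_j=|u_j|$ for all $j$. Lemma 1 gives
$$s^\top Bz=\sum_j|u_j|\sum_{i\ne j}\tilde K_{ij}(1+s_is_j)\ \ge\ \sum_j|u_j|\sum_{i\ne j}\frac{\mu_i+\mu_i'}2\,(1+s_is_j).\tag{EC.3}$$

**Part 1.** The split determines the minority reports, so equal split distributions imply $z=0$. For the converse, let $T=\{i:\mu_i+\mu_i'>0\}$, which contains the support of $u$.

Suppose $|T|\ge3$ and $u\ne0$, and take $s=\operatorname{sgn}u$. We claim that the right side of (EC.3) is positive. If it is zero, then $s_i=-s_j$ whenever $u_j\ne0$ and $i\in T-j$. Choose such a $j$ and distinct $i,i'\in T-j$. Then $s_i=s_{i'}\ne0$. But $u_i\neq0$ also forces $s_{i'}=-s_i$, a contradiction. Hence, when $|T|\ge3$, $z=0$ implies $\phi'=\phi$.

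Otherwise, we may assume $T\subseteq\{1,2\}$. For such profiles, the split $\{x,-x\}$ with $x\in\{\pm1\}^A$ has probability $2^{1-|A|}(1+\mu_1\mu_2x_1x_2)$ if $1,2\in A$, and $2^{1-|A|}$ otherwise. Consequently, $m_1$ is an affine function of $\mu_1\mu_2$. It is not constant, because $(J-1)D_{11}\ge K_{21}\ge\mu_2$. Thus $z=0$ implies $\mu_1\mu_2=\mu_1'\mu_2'$, and the split distributions agree.

**Part 2.** Choose $s\in\{\pm1\}^J$ in (EC.3), and let $P$ be a largest set on which $s$ is constant. Then $|P|-1\ge\lceil J/2\rceil-1\ge(J-1)/3$. The columns of $B$ are nonnegative and sum to $2(J-1)$, so
$$2(J-1)\|z\|_1\ \ge\ s^\top Bz\ \ge\ 2\gamma\,\frac{J-1}{3}\sum_{j\in P}|u_j| .$$
Hence $\sum_{j\in P}|u_j|\le3\|z\|_1/\gamma$. By Lemma 1, $\mathbf 1^\top z=\sum_j\tilde D_{jj}u_j$ with $\tilde D_{jj}\in[\gamma,1]$. Since $s$ is also constant outside $P$,
$$\gamma\sum_{j\notin P}|u_j|\le\|z\|_1+\sum_{j\in P}|u_j| .$$
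Together, these bounds give $\|u\|_1\le(4/\gamma+3/\gamma^2)\|z\|_1\le7\|z\|_1/\gamma^2$. ∎

*Proof of Corollary 1.* Let $v\ne v'$ and $s=\operatorname{sgn}(v'-v)$. For every $\omega$, the difference of the two profiles has sign vector $s$, and all skills are positive. The proof of Theorem 1 shows that the difference $z_\omega$ of their rates satisfies $s^\top Bz_\omega>0$. Averaging over $\omega$ gives $\mathbb Ez_\omega\ne0$. ∎

*Proof of Proposition 1.* Let $\gamma=\min_j\mu_j>0$. One step maps the error $\psi-\phi$ to $\Gamma M(\psi-\phi)$. Here $M=I-\tilde K/(2(J-1))$, with $\tilde K$ averaged between $\phi$ and $\psi$, and the diagonal matrix $\Gamma$ has entries in $[0,1]$ and accounts for clipping. By Lemma 1,
$$M_{jj}\ge\frac12,\qquad M_{ij}\le-\frac{\gamma}{4(J-1)}\quad(i\ne j),\qquad\sum_i|M_{ij}|=1 .$$

We show that $\|M'\Gamma Me_j\|_1<1$ for any two matrices $M,M'$ with these properties and any basis vector $e_j$. The vector $y=Me_j$ has norm one and no zero entry, so the claim holds if $\Gamma\ne I$. If $\Gamma=I$, choose distinct $i,i'\ne j$. Then $M'_{ii}y_i<0<M'_{ii'}y_{i'}$, so the triangle inequality is strict in row $i$ and $\|M'y\|_1<1$.

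The triples $(M',\Gamma,M)$ form a compact set. Hence every two steps shrink the $\ell_1$ error by a fixed factor below one. ∎

*Proof of Corollary 2.* Couple the responses under the two profiles so that those of worker $j$ differ with probability $|\phi_j-\phi'_j|$, and give the policy the same internal randomness. Its outputs then differ with probability at most $\|\phi-\phi'\|_1$. Now apply Theorem 1. ∎

### EC.1.3. Proofs for Arbitrary Schedules

Let $q=(1-g)/2=\sqrt6-2$, $p=1-q$, and $\rho=p/q$. We will use
$$q^2=2g,\qquad\rho^2=3/2,\qquad\rho>1.2,\qquad5.6\,g>p .\tag{EC.4}$$

*Proof of Lemma 2.* We treat odd panels in the first four steps, writing $|A|=n=2h+1$, and even panels in the last.

**Step 1: Reduction to two variables.** For fixed $t$, the function $Q_A(\mu,t)$ is multilinear in $\mu$, because $\partial_jc_i^A$ does not depend on $\mu_j$. It is therefore a convex combination of its values on $\{g,1\}^A$. Fix such a vertex, with $k$ *perfect* workers of skill $1$ and $L=n-k$ *weak* workers of skill $g$.

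The matrix $(\mu_j\partial_jc_i^A)_{ij}$ is invariant under permutations within each class. Any nonzero vector that is supported on one class and sums to zero is therefore an eigenvector of this matrix and of its transpose. By Lemmas EC.1 and EC.2, the eigenvalue is
$$\mu_j(\partial_jc_j^A-\partial_jc_i^A)=\mu_jF_{A-i-j}>0,$$
where $i\ne j$ lie in that class. It remains to consider the orthogonal complement of these vectors, where $t=x$ on perfect workers and $t=y$ on weak workers.

Let $(a_1,\tau_1)$ denote the pair $(F_{A-j},\Pr(S_{A-j}=0))$ for a perfect worker $j$, and let $(a_0,\tau_0)$ denote it for a weak worker. By Lemma EC.2, $\partial_jc_i^A=\Pr(S_{A-j}=0)$ when $i\ne j$ is perfect, and the off-diagonal entries of each column sum to zero. Hence
$$Q_A=k\alpha x^2+Lg\beta y^2+k\big(Lg\tau_0-(k-1)\tau_1\big)xy,$$
where $\alpha:=a_1+(k-1)\tau_1>0$ and $\beta:=a_0-k\tau_0$. Terms belonging to an empty class are omitted.

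If $k=0$, then $Q_A=Lga_0y^2\ge0$. If $k\ge h+2$, then ties are impossible and $Q_A\ge0$. For $1\le k\le h+1$, the cross coefficient is a difference of two nonnegative terms. The discriminant is therefore nonpositive provided that
$$k(Lg\tau_0)^2\le4Lg\,\alpha\beta,\tag{EC.5}$$
$$k(k-1)^2\tau_1^2\le4Lg\,\alpha\beta.\tag{EC.6}$$

**Step 2: The case $k=h+1$.** Here $L=h$, $\tau_0=0$, $\beta=1$, $\tau_1=q^h$, and $\alpha=1+(h-1)q^h\ge1$. Thus (EC.5) holds. Since $4g=2q^2$, (EC.6) follows from $h(h+1)q^{2h-2}\le2$. This is an equality at $h=1$, and the ratio of consecutive left sides is at most $3q^2<1$.

**Step 3: The case $1\le k\le h$.** Let $\ell=L-h=h+1-k\ge1$ and $W\sim\mathrm{Binomial}(L-1,q)$. For a weak worker $j$, the sum $S_{A-j}$ is distributed as $2h-2W$. For every integer $r$, define
$$b_r:=\Pr(W=h-r)=\tau_0\rho^rC_r,\qquad C_r:=\binom{2h-k}{h-r}\Big/\binom{2h-k}{h}.$$
The symmetry $C_r=C_{k-r}$ gives $b_{k+r}\ge b_{-r}$ for $r\ge1$. Hence
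$$a_0=\sum_{r\ge1}(b_r-b_{-r})\ge\sum_{r=1}^kb_r .$$
We have $C_k=1$, and unimodality gives $C_r\ge C_1=1+(k-1)/\ell$ for $1\le r\le k-1$. Therefore
$$\beta\ge\tau_0\Big((\rho-1)k+\frac{\rho(k-1)^2}{\ell}\Big).\tag{EC.7}$$

To prove (EC.5), let $j$ be perfect and $i$ weak. By (EC.1), $\partial_iF_{A-j}=(b_0+b_1)/2\ge(1+\rho)\tau_0/2$. Lemma EC.1 then gives $\alpha\ge a_1\ge Lg(1+\rho)\tau_0/2$. Combining this with (EC.7) and $\rho^2=3/2$ yields
$$4\alpha\beta\ge2(\rho^2-1)kLg\tau_0^2=kLg\tau_0^2,$$
which is (EC.5).

Inequality (EC.6) is immediate for $k=1$, so let $k\ge2$. For $j$ perfect and $i$ weak, $\partial_jc_i^A=-(k-1)\tau_1/L$. Lemma 1 for the fixed panel $A$ gives $a_1\ge(n-2)(k-1)\tau_1/L$. As $L\le n-2$, we obtain $\alpha\ge2(k-1)\tau_1$. Next, (EC.7), $\rho>1.2$, and $\ell\ge1$ give
$$\frac{\ell\beta}{\tau_0}\ge0.2k+1.2(k-1)^2\ge0.7k(k-1),$$
where the last step holds because $0.5k^2-1.5k+1.2>0$. Finally, $\tau_1=\binom Lhq^hp^{L-h}=pL\tau_0/\ell$. These three facts yield
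$$4Lg\,\alpha\beta\ge\frac{5.6\,g}{p}\,k(k-1)^2\tau_1^2,$$
and (EC.6) follows from (EC.4).

**Step 4: Strictness.** In the convex combination from Step 1, the vertex whose perfect workers are $\{j:\mu_j>g\}$ has positive weight. Under the stated condition, $t$ is a nonzero vector supported on these workers. On such vectors, the form at that vertex is positive definite, since $\alpha>0$ and the eigenvalue in Step 1 is positive.

**Step 5: Even panels.** Let $|A|=n\ge4$ be even. By (EC.2), $nc_i^A=\sum_{l\in A-i}c_i^{A-l}+\mu_iF_{A-i}$. Let $\pi_{ij}=\mu_i\mu_j\Pr(S_{A-i-j}=0)$. Differentiating and using (EC.1) gives
$$\begin{aligned}
nQ_A&=\sum_{l\in A}Q_{A-l}+\sum_it_i^2\mu_iF_{A-i}+\sum_{i\ne j}\pi_{ij}t_it_j\\
&\ge\sum_{l\in A}Q_{A-l}+\sum_{i<j}\pi_{ij}(t_i+t_j)^2 .
\end{aligned}$$
The inequality holds because $\mu_iF_{A-i}\ge\sum_{j\ne i}\pi_{ij}$ by Lemma EC.1. Both claims now follow from the odd case. ∎

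The counterexamples in Theorem 2 come from the following construction. Define $\Lambda(\eta,\sigma):=\sigma(1-\eta-\eta\sigma)/2$.

**Lemma EC.3.** *Let $R\ge2$, and take indices $r=1,\dots,R$ cyclically. Suppose $x_r,y_r\in(1-2\kappa,1)$ and $\sigma_r\in\mathbb R$ satisfy*
$$\prod_r\sigma_r=1,\qquad\Lambda(y_r/x_r,\sigma_r)>1\quad\text{for all }r .$$
*Then $\kappa$ fails to guarantee recovery for some schedule with $3R$ workers and panels of three. If $y_r=x_{r+1}$ for all $r$, the schedule is plain.*

*Proof.* Form $R$ teams of three, and give the members of team $r$ the skill $\max(x_r,y_{r-1})$. For each $r$, schedule the nine panels that contain two members of team $r$ and one member of team $r+1$, with equal frequencies that total $w_r$. Choose the factors so that the effective skills on these panels are $(x_r,x_r,y_r)$. Also schedule team 1 by itself, with frequency $w_0$ and effective skill $x_1$. If $y_r=x_{r+1}$ for all $r$, then all factors equal one.

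Let $t_1=1$ and $t_{r+1}=\sigma_rt_r$, which is consistent because $\prod_r\sigma_r=1$. Define a second profile by multiplying the skill of team $r$ by $e^{\epsilon t_r}$. For small $\epsilon>0$, both profiles are $\kappa$-capped.

On a panel of three, $c_1^A=(1+\mu_1\mu_2+\mu_1\mu_3-\mu_2\mu_3)/2$. With skills $(x,x,y)$, the values of $c_i^A$ for the pair sum to $1+x^2$, and the value for the third member is $(1+2xy-x^2)/2$. On the panels indexed by $r$, passing to the second profile changes these two quantities by $H_r$ and $-G_r$, where
$$H_r=x_r^2(e^{2\epsilon t_r}-1),\qquad G_r=\tfrac12H_r-x_ry_r\big(e^{\epsilon(t_r+t_{r+1})}-1\big).$$
As $\epsilon\to0$, we have $\sigma_rG_r/H_r\to\Lambda(y_r/x_r,\sigma_r)$. Fix $\epsilon$ small enough that $\sigma_rG_r/H_r>1$ for all $r$. Then $G_r$ and $H_{r+1}$ both have the sign of $t_{r+1}$, and $\Pi:=\prod_r(G_r/H_r)>1$.

Choose the positive frequencies, up to normalization,
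$$w_1=1,\qquad w_{r+1}=\frac{w_rG_r}{H_{r+1}}\quad(1\le r<R),\qquad w_0=\frac23(\Pi-1).$$
For $r\ge2$, the frequency-weighted sum of $c_i^A$ over team $r$ changes by $w_rH_r-w_{r-1}G_{r-1}=0$. For team 1, we have $w_RG_R=\Pi H_1$, so the change is $H_1-\Pi H_1+\frac32w_0H_1=0$. Members of a team have equal minority report rates by symmetry. Hence every worker has the same rate under both profiles. ∎

*Proof of Theorem 2.*

**Sufficiency in part 1.** Let $\kappa\le\sqrt6-2$, and let $\mu\ne\mu'$ be the skills of two $\kappa$-capped profiles. All their effective skills lie in $[g,1]$. Set $t_j=\log(\mu_j'/\mu_j)$, and for $\lambda\in[0,1]$ let $\mu^\omega(\lambda)=(d_{j\omega}\mu_je^{\lambda t_j})_{j\in A_\omega}$. Define
$$\Phi(\lambda):=\sum_it_i\sum_{\omega:\,i\in A_\omega}w_\omega\,c_i^{A_\omega}\big(\mu^\omega(\lambda)\big).$$
The inner sum equals $(1-2m_i)\sum_{\omega:\,i\in A_\omega}w_\omega$. Equal minority report rates would therefore imply $\Phi(0)=\Phi(1)$. However,
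$$\Phi'(\lambda)=\sum_\omega w_\omega\,Q_{A_\omega}\big(\mu^\omega(\lambda),t\big).$$
For $0<\lambda<1$, every effective skill lies in $[g,1]$, and it exceeds $g$ whenever $t_j\ne0$. Some panel contains a worker with $t_j\ne0$. Lemma 2 gives $\Phi'(\lambda)>0$, so the rates differ.

**Necessity in part 1.** Let $\kappa>\sqrt6-2$. Choose $\eta\in(1-2\kappa,g)$, and then $\xi<1$ with $\xi\eta>1-2\kappa$. Put
$$\sigma_+=\frac{1-\eta}{2\eta}>1,\qquad\sigma_-=-\frac{1-\eta}{2}\in(-1,0).$$
Since $(1-g)^2=8g$ and $\eta<g$,
$$\Lambda(\eta,\sigma_+)=\Lambda(1/\eta,\sigma_-)=\frac{(1-\eta)^2}{8\eta}>1 .$$
The numbers $|\sigma_-|^{-2b/a}$, for positive integers $a$ and $b$, are dense in $(1,\infty)$. Choose one such number $\sigma$ close enough to $\sigma_+$ that $\Lambda(\eta,\sigma)>1$. Take $a$ indices with $(x_r,y_r,\sigma_r)=(\xi,\xi\eta,\sigma)$ and $2b$ indices with $(x_r,y_r,\sigma_r)=(\xi\eta,\xi,\sigma_-)$. Then $\prod_r\sigma_r=1$, and Lemma EC.3 applies.

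**Part 2.** The hypothesis says that $1-2\kappa<(11-3\sqrt{13})/2$. Choose $\eta$ strictly between these two numbers, so that $\eta^{-1/2}-\eta^{1/2}>3$, and choose $\xi$ as above. Take $R=4$, and let $(x_r,y_r,\sigma_r)$ alternate between $(\xi,\xi\eta,\eta^{-1/2})$ and $(\xi\eta,\xi,-\eta^{1/2})$. Then $\prod_r\sigma_r=1$ and $y_r=x_{r+1}$. For every $r$,
$$\Lambda(y_r/x_r,\sigma_r)=\frac{\eta^{-1/2}-\eta^{1/2}-1}{2}>1 .$$
Lemma EC.3 gives a plain schedule with twelve workers for which recovery fails. ∎
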